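# When Can a Bayesian Network Score Be Normalized, Score Equivalent and Regular?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDeu, fNML and qNML criteria for learning Bayesian network structures are decomposable, and each has two of three further properties: normalization, score equivalence and regularity. We determine when a decomposable criterion can have all three, with no assumption on its form. With $n$ variables and $N$ observations, such a criterion can depend on the structure if and only if $n\le N$. If the variables have $r$ values and $N\le r^{n-3}+1$, it gives the same score, on every data set, to all structures in which no node has all the others as parents. This threshold is sharp up to a factor depending only on $r$: for $N\ge 21r^{n-1}$ we construct a criterion that has all the properties and behaves like a penalized likelihood. We also give a consistent, hyperparameter-free criterion in closed form that has all the properties for large $N$.

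## 1 INTRODUCTION

The structure of a Bayesian network (Pearl, 1988) is often learned by maximizing a score, and four properties recur in arguments over which score to use. A *decomposable* score is a sum of local terms, one for each variable. A *score equivalent* one does not distinguish structures that make the same independence statements. A *normalized* one has local terms that are logarithms of conditional distributions. A *regular* one (Suzuki, 2017) never rewards a parent that fails to improve the fit, which also helps in pruning the search (Suzuki and Kawahara, 2017).

None of the standard criteria has all four (Table 1). BDeu (Buntine, 1991; Heckerman et al., 1995) may add parents to a variable that is already a function of its current parents. Changing to Jeffreys' prior cures this but loses score equivalence (Suzuki, 2017), and the sparse variant BDs is score equivalent only asymptotically (Scutari, 2018). The normalized maximum likelihood (NML) criterion is not decomposable, and its factorized version fNML (Silander et al., 2008) is not score equivalent. Silander et al. (2018) regained score equivalence with the quotient version qNML. They proved that qNML and fNML are regular, and noted that qNML need not define a distribution.

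**Table 1:** Properties of three decomposable criteria.

| | Normalized | Score equivalent | Regular |
|---|---|---|---|
| BDeu | yes | yes | no |
| fNML | yes | no | yes |
| qNML | no | yes | yes |

In this paper we ask whether one of the properties has to be given up. The closest earlier results concern Dirichlet priors. Heckerman et al. (1995) identified the score equivalent members of the Bayesian Dirichlet family, and Suzuki (2017) showed that the standard member is irregular. This leaves open whether another prior, or a code that is not Bayesian at all, could have all four properties.

The answer depends on how the sample size compares with the size of the full contingency table. For fixed $r$, a score with all four properties can prefer a single arc to the empty network on at most $\log_r N+O(1)$ variables with $r$ values each, and this number is attained. With more variables, every decomposable, normalized and score equivalent criterion that can detect an arc shares the anomaly of BDeu.

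We first define the properties, then prove the impossibility results, and finally construct two scores that have all four.

## 2 BAYESIAN NETWORK SCORES

### 2.1 Notation

There are $n\ge2$ variables, and $X_i$ takes values in $\{1,\ldots,r_i\}$, where $r_i\ge2$. For $U\subseteq[n]=\{1,\ldots,n\}$, let $q_U=\prod_{i\in U}r_i$. The data form an $N\times n$ matrix $D$ with columns $D_i$, and $D_U$ denotes the columns in $U$ together with their indices. A structure is a directed acyclic graph $G$ with parent sets $G_1,\ldots,G_n$. We write $H_N$ and $I_N$ for empirical conditional entropy and mutual information. Logarithms are natural.

The matrix $D_U$ induces a partition $\pi_U$ of the rows, in which two rows share a block when they agree on $U$. The number of blocks of a partition $\pi$ is $|\pi|$. Its common refinement with a column or partition $x$ is $\pi\wedge x$. The partition into singletons is called *discrete*, and $D_U$ is *separating* if $\pi_U$ is discrete. A column is *redundant* given $D_U$ if it is constant on each block of $\pi_U$. Finally, $e_t$ is the column with value 2 in row $t$ and value 1 elsewhere.

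### 2.2 Four Properties

A score is a real-valued function $s(D;G)$. It may depend in any way on $N$, $n$ and the $r_i$.

**Definition 1.** A score is *score equivalent* if Markov equivalent structures always receive the same value. It is *decomposable* if
$$s(D;G)=\sum_{i=1}^n s_i(D_i\mid D_{G_i}).$$
A decomposable score is *normalized* if $\sum_x\exp s_i(x\mid D_U)=1$ for all $i$, $U\not\ni i$ and $D_U$, where $x$ runs over the possible columns of $X_i$. A score with these three properties is *coherent*.

**Definition 2** (Suzuki, 2017). A decomposable score is *regular* if $s_i(D_i\mid D_U)\ge s_i(D_i\mid D_V)$ whenever $U\subset V$ and $H_N(X_i\mid X_U)\le H_N(X_i\mid X_V)$.

Since conditioning cannot increase entropy, it is enough to check the case $V=U\cup\{j\}$ with $I_N(X_i;X_j\mid X_U)=0$. We call a score *weakly regular* if the inequality holds when $H_N(X_i\mid X_U)=0$. This says only that a perfectly predicted variable gains nothing from more parents, and it is all that our impossibility results need.

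Markov equivalent structures are connected by reversals of covered arcs (Chickering, 1995). A decomposable score is therefore score equivalent if
$$s_i(D_i\mid D_U)+s_j(D_j\mid D_{U\cup\{i\}})\tag{1}$$
is always symmetric in $i$ and $j$. The following representation is familiar for the BDe scores of Heckerman et al. (1995).

**Lemma 1.** *A score is coherent if and only if its local terms are $s_i(D_i\mid D_U)=\log Q(D_i\mid D_U)$ for one strictly positive distribution $Q$ on data matrices.*

*Proof.* Such local terms are normalized and make (1) symmetric. Conversely, all complete structures are equivalent, so they define the same function $Q(D)=\exp s(D;G)$. Choose one whose order begins with $U$, followed by $i$. Summing out the columns from last to first shows that $Q$ is a distribution. It also shows that $Q(D_U)$ and $Q(D_{U\cup\{i\}})$ are the products of the first $|U|$ and $|U|+1$ local factors. Their quotient is $\exp s_i(D_i\mid D_U)$. ∎

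## 3 IMPOSSIBILITY RESULTS

### 3.1 Redundant Columns Are Invisible

Consider a coherent, weakly regular score with distribution $Q$. Normalization turns the inequality in weak regularity into an identity.

**Lemma 2.** *Let $i,j\notin U$ be distinct, and let $D_j$ be redundant given $D_U$. Then $Q(x\mid D_U,D_j)=Q(x\mid D_U)$ for every column $x$ of $X_i$.*

*Proof.* Weak regularity for the child $X_j$ gives $Q(D_j\mid D_U,x)\le Q(D_j\mid D_U)$ for every $x$. By Bayes' rule, $Q(x\mid D_U,D_j)\le Q(x\mid D_U)$. Both sides sum to one over $x$, so they are equal. ∎

Fix $i$ and $x$, and put $\phi(D_U)=Q(x\mid D_U)$. We view the other $n-1$ variables as slots, each of which is free or holds a column. By Lemma 2, inserting or removing a column that is redundant given the others does not change $\phi$. Moreover, for any free slot $j$,
$$\phi(D_U)=\sum_y Q(D_j=y\mid D_U)\,\phi(D_U,y).\tag{2}$$

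**Lemma 3.** *Let $V\subseteq[n]\setminus\{i\}$, and consider the matrices $D_U$ with $U\subseteq V$. Suppose that*

*(a) $\phi$ has the same value $c$ on all separating matrices, and*

*(b) every other matrix has the same partition and the same value of $\phi$ as some matrix that leaves a slot of $V$ free.*

*Then $\phi=c$ on all these matrices.*

*Proof.* We use downward induction on $|\pi_U|$, starting from (a). If $D_U$ is not separating, we may assume by (b) that a slot $j\in V$ is free. In (2), a redundant $y$ leaves $\phi$ unchanged, and any other $y$ increases the number of blocks. Hence $\phi(D_U)=p\,\phi(D_U)+(1-p)c$, where $p$ is the conditional probability of a redundant column. Some column is not redundant and $Q$ is positive, so $p<1$ and $\phi(D_U)=c$. ∎

### 3.2 The Structure Can Matter Exactly When $n\le N$

**Theorem 1.** *If $n>N$, every coherent, weakly regular score gives all structures the same value on each data set. If $n\le N$, there is a coherent, regular score for which this is false.*

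*Proof.* Let $n>N$, so that there are at least $N$ slots. We apply Lemma 3 with $V=[n]\setminus\{i\}$.

Scan the columns of a matrix in any order, and keep only those that increase the number of blocks. At most $N-1$ columns are kept, as in the theorem of Bondy (1972). The others are redundant and can be removed, which frees a slot. This proves (b).

For (a), suppose that a separating matrix contains $e_1,\ldots,e_t$, where $0\le t\le N-2$. If we scan these columns first, all of them are kept, and we can again free a slot. Every column is redundant given a separating matrix, so we may insert $e_{t+1}$ there. Eventually the matrix contains $e_1,\ldots,e_{N-1}$. These separate the rows, so everything else can be removed.

A column $e_t$ can be moved by copying it to a free slot and removing the original. Since a free slot is available, we can bring $e_1,\ldots,e_{N-1}$ to prescribed slots, moving any occupant out of the way first. Thus all separating matrices lead to the same matrix without a change in $\phi$, which proves (a). It follows that $Q(x\mid D_U)=Q(x)$ always, so the score does not depend on $G$.

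Now let $n\le N$. Let $\bar e_i$ be $e_i$ with the values 1 and 2 exchanged. Put $\chi_i(e_i)=1$, $\chi_i(\bar e_i)=-1$ and $\chi_i=0$ otherwise, and define
$$Q(D)=q_{[n]}^{-N}\Big(1+\frac12\prod_{i=1}^n\chi_i(D_i)\Big).$$
This is a positive distribution under which every proper subset of the columns is uniform. Hence $\log Q(D_i\mid D_U)=-N\log r_i$, except when $U=[n]\setminus\{i\}$ and $\prod_l\chi_l(D_l)\ne0$.

For such a $D$, the complete and the empty structure receive different scores. Furthermore, for any $j\ne i$, rows $i$ and $j$ agree outside columns $i$ and $j$. The entry of row $i$ in column $i$ occurs nowhere else in that column, and likewise for $j$, so no row has both entries. Thus $X_i$ and $X_j$ are empirically dependent given the other variables, and regularity imposes no condition on the exceptional terms. ∎

The criteria in Table 1 are each given by a local formula that applies however many other variables there are. By adding variables until $n>N$, we see that *a criterion of this kind has all four properties only if it ignores the structure*.

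### 3.3 Detecting an Arc Takes Exponentially Many Samples

The score just constructed notices only whether some node has all the others as parents. This turns out to be unavoidable until $N$ is exponential in $n$.

**Theorem 2.** *Consider a coherent, weakly regular score, and let $r=\max_l r_l$. Suppose that $[n]$ is the disjoint union of $\{i\}$, $T$ and $V$, where $q_T\ge r$ and $N\le q_V/r+1$. Then*
$$s_i(D_i\mid D_U)=s_i(D_i\mid D_\emptyset)\quad\text{for all }D\text{ and all }U\subseteq V.$$
*In particular, suppose that all $n\ge3$ variables have $r$ values and $N\le r^{n-3}+1$. Then all structures with at most $n-2$ parents per node receive the same score on each data set.*

The proof re-encodes the parents one column at a time, an idea from memoryless computation (Burckel et al., 2014; Gadouleau and Riis, 2015).

*Proof.* Assume that $V\ne\emptyset$. We claim that for $U\subseteq V$ the value $\phi(D_U)$ depends only on $\pi_U$. After inserting constant columns, it is enough to compare matrices $D_V$ and $D'_V$ with the same partition.

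One is obtained from the other by applying a permutation of the $q_V$ configurations to every row. The graph joining configurations that differ in one coordinate is connected, so the transpositions along its edges generate all permutations. We may therefore assume that $D_V$ and $D'_V$ differ in a single column $l$.

Since $q_T\ge r$, we can write $D'_l$ into the slots of $T$ using an injective encoding of its values. The new columns are redundant given $D_V$. Together with $D_{V\setminus\{l\}}$ they induce the partition of $D'_V$, which is that of $D_V$. We may thus remove $D_l$, insert $D'_l$ and clear $T$. This proves the claim, and with it condition (a) of Lemma 3.

A partition that is not discrete has at most $N-1\le q_{V\setminus\{l\}}$ blocks, for any $l\in V$. It is therefore induced by a matrix that leaves slot $l$ free, which gives (b). The first assertion follows. For the second, given $i$ and a parent set $U$ with $|U|\le n-2$, let $T$ consist of one variable outside $U\cup\{i\}$. ∎

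For example, the Sachs benchmark used by Silander et al. (2018) has 11 ternary variables. With $N\le6562$, no score having all four properties can distinguish its generating structure from the empty one, whatever the data.

### 3.4 Global Normalization Does Not Help

One might ask only that each structure define a distribution on data matrices. If the local formula does not depend on the name of the child, this changes little.

**Corollary 1.** *Let all $n\ge4$ variables have $r$ values, and let $s$ be decomposable, score equivalent and weakly regular. Suppose that $\sum_D\exp s(D;G)=1$ for every $G$, and that $s_i(x\mid D_U)=s_j(x\mid D_U)$ whenever $i,j\notin U$. If $N\le r^{n-4}+1$, then all structures with at most $n-3$ parents per node receive the same score on each data set.*

*Proof.* Put $Z(D_U)=\sum_x\exp s_i(x\mid D_U)$. The empty structure gives $Z(D_\emptyset)^n=1$, so the parentless terms define a positive product distribution on data matrices.

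Let $|U|\le n-2$. Take the structure whose only arcs go from $U$ to one other node, and the structure whose only arcs go from $U$ to two other nodes. They give $\mathbb E Z(D_U)=1$ and $\mathbb E Z(D_U)^2=1$ under the product distribution. Hence $Z(D_U)=1$ identically. The score is thus coherent on every set of $n-1$ variables, and Theorem 2 applies to each such set. ∎

## 4 SCORES WITH ALL FOUR PROPERTIES

### 4.1 Quotient Scores on Partitions

Both constructions use the quotient form of qNML, applied to a function $\Phi$ of the row partition:
$$s_i(x\mid D_U)=\log\frac{\mu_i(x)\,\Phi(\pi_U\wedge x)}{\Phi(\pi_U)}.\tag{3}$$
Here $\mu_i$ is positive, and $\Phi$ is positive on all partitions induced by data. Expression (1) is symmetric, so the score is score equivalent. It is normalized if
$$\sum_x\mu_i(x)\Phi(\pi_U\wedge x)=\Phi(\pi_U)\quad\text{whenever }i\notin U.\tag{4}$$

To study regularity, fix a partition $\rho$ and columns $x,y$. Denote the values of a function $g$ at $\rho$, $\rho\wedge x$, $\rho\wedge y$ and $\rho\wedge x\wedge y$ by $g_0,g_x,g_y,g_{xy}$, and put
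$$\Delta g=g_{xy}+g_0-g_x-g_y.$$
For $(\rho,x,y)=(\pi_U,D_i,D_j)$, adding $j$ to the parents $U$ of $i$ changes the score by $\Delta\log\Phi$. It changes the maximized log-likelihood by $\Delta h=NI_N(X_i;X_j\mid X_U)$, where
$$h(\pi)=\sum_{B\in\pi}|B|\log|B|.$$
For any $\rho$ we have $\Delta h\ge0$, with equality exactly when $x$ and $y$ are empirically independent in every block. Regularity asks that $\Delta h=0$ imply $\Delta\log\Phi\le0$.

Suppose that $x$ and $y$ take $a_B$ and $a'_B$ values on the block $B\in\rho$. Call $B$ *crossed* if both numbers exceed one, and let
$$d=\sum_{B\in\rho}(a_B-1)(a'_B-1).$$
We use two facts about functions of the form $g(\pi)=\sum_{B\in\pi}\psi(B)$.

**(F1)** Blocks that are not crossed contribute zero to $\Delta g$. In particular, $\Delta g=0$ if $d=0$.

**(F2)** Suppose that all $a_Ba'_B$ cells are nonempty in every block, as happens when $\Delta h=0$. Then $\Delta g$ is a signed sum of values of $\psi$, with at most $5d$ plus signs and $4d$ minus signs. If $g(\pi)=|\pi|$, then $\Delta g=d$.

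The counts in (F2) follow from $aa'+1\le5(a-1)(a'-1)$ and $a+a'\le4(a-1)(a'-1)$ for $a,a'\ge2$.

### 4.2 The Exponential Threshold Is Sharp

**Theorem 3.** *Let all variables have $r$ values, and let $N\ge21r^{n-1}$. There are a coherent, regular score and a constant $\kappa>0$ with the following property. Whenever every configuration of $U\cup\{i,j\}$ occurs in $D$,*
$$s_i(D_i\mid D_{U\cup\{j\}})-s_i(D_i\mid D_U)=\kappa\Big(NI_N(X_i;X_j\mid X_U)-\lambda\,q_U(r-1)^2\log N\Big),$$
*where $\lambda=\lambda(D,i,j,U)\in[50,165]$.*

The new arc adds $q_U(r-1)^2$ parameters, so the penalty is that of the Bayesian information criterion (BIC) up to a bounded factor. We first construct a function $f$ that behaves like a penalized likelihood. We then find an exact solution of (4) whose logarithm is nearly proportional to $f$.

Put $K=r^{n-1}$, $W=N-K$, $\ell=50\log N$ and $\Lambda=\ell W$. Then $N\ge42$, $K/W\le1/20$ and $\Lambda\ge N\log N\ge h$. Consequently,
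$$\xi:=\frac{\ell K}{W}+\frac{N\log N}{W}+\sum_{m=1}^N\frac1m\le4.9\log N,\qquad\gamma:=\frac{W-1}{2N}\in[0.46,0.5].\tag{5}$$

Let $w(\pi)$ be the number of rows in blocks of size at least two, and let $\beta(z)=\max(0,1-z/W)$. Define the following functions of a partition:
$$b=\beta(w),\qquad v=\Lambda-h,\qquad u=\Lambda-vb.$$
Both $b\in[0,1]$ and $v\in[0,\Lambda]$ are nondecreasing under refinement. Thus $u$ is nonnegative and nonincreasing under refinement. It vanishes at the discrete partition. A partition with at most $K$ blocks has $w\ge W$, so
$$u(\pi)=\Lambda\quad\text{if }|\pi|\le K.\tag{6}$$

Expanding the product gives
$$\Delta(vb)=v_{xy}\Delta b+(b_x+b_y-b_0)\Delta v+(v_x-v_0)(b_y-b_0)+(v_y-v_0)(b_x-b_0).$$
The last two terms are nonnegative, and $\Delta v=-\Delta h\le0$. Also, $\beta$ is convex and $w_x,w_y\le w_0$, so $b_x+b_y-b_0\le\beta(w_x+w_y-w_0)$. Hence, for all $\rho,x,y$,
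$$\Delta u\le-v_{xy}\Delta b+2\Delta h,\qquad\Delta b\ge\beta(w_{xy})-\beta(w_{xy}-\Delta w).\tag{7}$$

For a set $A$ of rows, let $\pi^A$ be $\pi$ with every row outside $A$ detached as a singleton. Let $\mathbb E_m$ denote the average over sets $A$ of size $m$, and define
$$\langle F\rangle=\sum_{m=1}^N\frac1m\,\mathbb E_mF(A),\qquad f(\pi)=\langle u(\pi^A)\rangle.$$
Suppose that rows are detached at independent exponential times of mean one, and let $A_\tau$ be the set remaining at time $\tau$. The mean time spent with $m$ rows is $1/m$. Therefore $\langle F\rangle=\int_0^\infty\mathbb EF(A_\tau)\,d\tau$ whenever $F(\emptyset)=0$.

For a nonempty set $B$ of rows, let $o_B$ be the indicator of $|B\cap A|=1$. The last row of $B$ remains alone for mean time one, so
$$w(\pi^A)=|A|-\sum_{B\in\pi}o_B,\qquad\langle o_B\rangle=1,\qquad\langle\mathbf 1_{|A|>W}\rangle\le\frac KW.\tag{8}$$
Under $\mathbb E_m$, the count $Y=|B\cap A|$ is hypergeometric, with mean $\bar Y=m|B|/N$ and variance at most $\bar Y$. Jensen's inequality and $\log z\le z-1$ show that $\omega_m(B):=\mathbb E_m[Y\log(Y/\bar Y)]$ lies in $[0,1]$. Summing over blocks,
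$$\mathbb E_mh(\pi^A)=\frac mNh(\pi)+m\log\frac mN+\sum_{B\in\pi}\omega_m(B).\tag{9}$$

**Lemma 4.** *There is a constant $c$ such that, for every $\pi$,*
$$f(\pi)=c+\gamma h(\pi)-\ell|\pi|+R(\pi),\qquad0\le R(\pi)\le\xi|\pi|.$$

*Proof.* Let $|A|=m$ and $J=\sum_{B\in\pi}o_B\le|\pi|$. By (8), $b(\pi^A)=\beta(m)+\eta$, where $0\le\eta\le J/W$, and $\eta=J/W$ if $m\le W$. Thus
$$u(\pi^A)=\Lambda(1-\beta(m))+\beta(m)h(\pi^A)-\Lambda\eta+\eta h(\pi^A).$$
We apply $\langle\cdot\rangle$ to the four terms.

- The first gives a constant.
- By (9) and $\sum_{m\ge1}\beta(m)=\gamma N$, the second gives $\gamma h(\pi)$, a constant, and a remainder in $[0,|\pi|\sum_m1/m]$.
- By (8), the third gives $-\ell|\pi|$ and a remainder in $[0,|\pi|\ell K/W]$.
- The fourth gives a value in $[0,|\pi|N\log N/W]$.

The upper bounds add up to $\xi|\pi|$. ∎

**Lemma 5.** *If $\Delta h=0$ and $d\ge1$, then $\Delta f<0$.*

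*Proof.* Write $\Delta_A$ for $\Delta$ with $\rho$ replaced by $\rho^A$. Since $(\pi\wedge x)^A=\pi^A\wedge x$, we have $\Delta f=\langle\Delta_Au\rangle$.

Put $\delta=\Delta_Aw$ and apply (7) at $\rho^A$. Both arguments of $\beta$ are at most $|A|$, so $-\Delta_Ab\le\delta/W$ if $|A|\le W$. In every case, $-\Delta_Ab\le(\delta+|\delta|)/W$. As $0\le\Lambda-N\log N\le v\le\Lambda$, we obtain
$$\Delta_Au\le\ell\delta+|\delta|\Big(\frac{N\log N}{W}+\ell\,\mathbf 1_{|A|>W}\Big)+2\Delta_Ah.$$
By (8) and (F2), $\delta$ is a signed sum of at most $9d$ indicators $o_B$, and $\langle\delta\rangle=-d$. By (9), (F2) and $\Delta h=0$, we have $\mathbb E_m\Delta_Ah\le5d$. Therefore
$$\Delta f\le-\ell d+9d\Big(\frac{N\log N}{W}+\frac{\ell K}{W}\Big)+10d\sum_{m=1}^N\frac1m\le-d(\ell-10\xi),$$
which is negative by (5). ∎

*Proof of Theorem 3.* We keep $N$, $n$ and $r$ fixed and let $\epsilon>0$ be small. Let $\mu$ be the law of a column whose entries are independent, equal to 1 with probability $1-\epsilon$ and otherwise uniform on the other values. Define
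$$(\mathcal Pg)(\pi)=\sum_x\mu(x)g(\pi\wedge x),\qquad(Lg)(\pi)=\sum_{t=1}^N\big(g(\pi)-g(\pi\wedge e_t)\big).$$
Then $\mathcal P=I-\epsilon L+O(\epsilon^2)$.

Both operators preserve the finite-dimensional space of functions that vanish at the discrete partition, and we take inverses on this space. There $L$ is triangular with respect to refinement, with diagonal entries $w(\pi)\ge2$. Since $-L$ generates the detachment process, $f=\int_0^\infty\exp(-\tau L)u\,d\tau=L^{-1}u$.

Put $\theta=1-\epsilon^2\Lambda$. On the same space, $\mathcal P$ is triangular with diagonal entries $1-\epsilon w(\pi)+O(\epsilon^2)$, which lie in $(0,\theta)$ for small $\epsilon$. We can therefore define
$$\Phi=1+\epsilon^2(\theta I-\mathcal P)^{-1}u=1+\epsilon^2\sum_{k\ge0}\theta^{-k-1}\mathcal P^ku.\tag{10}$$
We use (3) with this $\Phi\ge1$ and with $\mu_i=\mu/\theta$. Since $\theta I-\mathcal P=\epsilon L+O(\epsilon^2)$,
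$$\log\Phi=\epsilon f+O(\epsilon^2).\tag{11}$$

*Normalization.* We have $(\theta I-\mathcal P)\Phi=\epsilon^2(u-\Lambda)$. A parent set induces at most $K$ blocks, so (6) gives (4).

*Regularity when $d\ge1$.* There are finitely many triples $(\rho,x,y)$. For small enough $\epsilon$, Lemma 5 and (11) give $\Delta\log\Phi<0$ for all those with $\Delta h=0$ and $d\ge1$.

*Regularity when $d=0$.* For any partition $\sigma$, the partition $\rho\wedge\sigma$ has no crossed block. By (F1) and (7), $\Delta u\le0$ at $\rho\wedge\sigma$. By (10), $\Phi-1$ is a nonnegative combination of the functions $\pi\mapsto u(\pi\wedge\sigma)$. Hence $\Delta\Phi\le0$, and $\Phi$ is nonincreasing under refinement. It follows that
$$\Phi_{xy}\Phi_0\le(\Phi_x+\Phi_y-\Phi_0)\Phi_0=\Phi_x\Phi_y-(\Phi_0-\Phi_x)(\Phi_0-\Phi_y)\le\Phi_x\Phi_y,$$
that is, $\Delta\log\Phi\le0$.

*The penalty.* If every configuration of $U\cup\{i,j\}$ occurs, then $d=q_U(r-1)^2$. The four partitions have $q_U$, $q_Ur$, $q_Ur$ and $q_Ur^2$ blocks, so Lemma 4 gives
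$$|\Delta f-\gamma\Delta h+\ell d|\le5d\xi\le24.5\,d\log N.$$
By (5), $\Delta f=\gamma(\Delta h-\lambda'd\log N)$ with $\lambda'\in[51,162]$. For small enough $\epsilon$, (11) proves the claim with $\kappa=\epsilon\gamma$. ∎

For fixed $r$ and large $N$, this score prefers an arc between two nearly identical, balanced columns in which all pairs of values occur. Together with Theorem 2, this gives the threshold $n=\log_rN+O(1)$ stated in the introduction.

### 4.3 Conditional BDeu Is Eventually Regular and Consistent

The preceding score is a small perturbation of a code that ignores the structure, so it is not designed to compress the data. For larger samples there is a closed-form alternative whose values are close to those of BIC.

Let $M=q_{[n]}\le N$, and write $\alpha^{\overline k}=\alpha(\alpha+1)\cdots(\alpha+k-1)$. We define *conditional BDeu* by (3) with
$$\mu_i(x)=r_i^{-M},\qquad\Phi(\pi)=[\alpha^M]\prod_{B\in\pi}\alpha^{\overline{|B|}},\tag{12}$$
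where $[\alpha^M]$ extracts the coefficient of $\alpha^M$.

To explain the name, recall that BDeu assigns to $D_U$ the probability $\prod_{B\in\pi_U}(\alpha/q_U)^{\overline{|B|}}\big/\alpha^{\overline N}$. Our score replaces the numerator and the denominator by their coefficients of $\alpha^M$. In the Chinese restaurant representation, this conditions on the number of tables. That number is a sufficient statistic for $\alpha$ (Ewens, 1972; Pitman, 2006), so the hyperparameter disappears.

**Theorem 4.** *Conditional BDeu is coherent for all $N\ge M$, and regular for all $N\ge N_0(M)$. If the rows are i.i.d. from a strictly positive distribution, then almost surely, as $N\to\infty$,*
$$s_i(D_i\mid D_U)=-NH_N(X_i\mid X_U)-q_U(r_i-1)\Big(\frac12\log N+\log\log N\Big)+O(1).$$
*In particular, the score is consistent for such distributions.*

*Proof.* The polynomial $\alpha^{\overline k}$ counts the permutations of $k$ elements by their number of cycles. Thus $\Phi(\pi)$ counts the permutations of the rows that have $M$ cycles and preserve every block of $\pi$. It is positive when $|\pi|\le M\le N$. Each such permutation is counted in $\Phi(\pi\wedge x)$ for exactly the $r_i^M$ columns $x$ that are constant on its cycles. This proves (4).

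*Regularity when $d=0$.* Let $S_m$ denote the elementary symmetric polynomial of degree $m$. Let $z_t(\pi)$ be the number of rows preceding row $t$ in its block. Then $\Phi(\pi)=S_{N-M}(z(\pi))$. For $t\ne t'$ and nonnegative $z$ with $S_m(z)>0$,
$$\partial_t\partial_{t'}\log S_m=\frac{\tilde S_m\tilde S_{m-2}-\tilde S_{m-1}^2}{S_m^2}\le0,$$
where the tilde means that $z_t$ and $z_{t'}$ are omitted. The sign follows from Newton's inequalities; this is the Rayleigh property of $S_m$ (see Choe and Wagner, 2006).

If no block is crossed, the vectors of the four partitions are $z$, $z-p$, $z-p'$ and $z-p-p'$, where $p,p'\ge0$ have disjoint supports. On the parallelogram with these corners, $S_{N-M}\ge\Phi_{xy}>0$. The mixed derivative of $\log S_{N-M}(z-\tau p-\tau'p')$ in $\tau$ and $\tau'$ is therefore nonpositive. Its integral over $[0,1]^2$ is $\Delta\log\Phi$.

*A uniform expansion.* From now on, implied constants depend only on $M$. For $|\pi|\le M$,
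$$\Phi(\pi)=S_{M-|\pi|}(\zeta)\prod_{B\in\pi}(|B|-1)!,$$
where $\zeta$ lists the numbers $1/k$, $1\le k<|B|$, for all $B\in\pi$. Their sum $\Sigma$ lies between $\log(N/M)$ and $M(1+\log N)$. Each entry is at most one, so
$$(\Sigma-m)S_m(\zeta)\le(m+1)S_{m+1}(\zeta)\le\Sigma S_m(\zeta).$$
For large $N$, it follows that $S_{M-|\pi|}(\zeta)$ is within constant factors of $(\log N)^{M-|\pi|}$. Put $g(\pi)=\sum_{B\in\pi}\log|B|$. Stirling's formula now gives, uniformly in $\pi$,
$$\log\Phi(\pi)=h(\pi)-N-\tfrac12g(\pi)+(M-|\pi|)\log\log N+O(1).\tag{13}$$

*Regularity when $d\ge1$.* Suppose that $\Delta h=0$. In a block $B$, the cell counts are $|B|p_kp'_l$, where $p_k$ and $p'_l$ now denote the positive marginal frequencies of $x$ and $y$. Number the values so that $p_1,p'_1\ge1/M$.

Every cell count is at least one. We may therefore bound the contribution of $B$ to $\Delta g$ from below by dropping the cells outside the first row and column of the table. What remains is
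$$(a'_B-1)\log p_1+(a_B-1)\log p'_1\ge-2M\log M.$$
There are at most $M$ blocks, so (13) and (F2) give $\Delta\log\Phi\le-d\log\log N+O(1)$. This is negative for all data sets once $N\ge N_0(M)$.

*Consistency.* Under a strictly positive distribution, almost surely each $\pi_U$ eventually has $q_U$ blocks and $g(\pi_U)=q_U\log N+O(1)$, where the constant now also depends on the distribution. Substituting (13) into (3) gives the stated expansion. The penalty per parameter tends to infinity and is $o(N)$, which is the standard sufficient condition for consistency (Haughton, 1988). ∎

## 5 CONCLUSION

We have shown that the pattern in Table 1 is forced. A decomposable criterion that can learn structure on any number of variables must give up normalization, score equivalence or regularity. For fixed $r$, it can keep all three and still detect sparse structure precisely when the sample size is at least of order $r^n$.

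The impossibility results use exact normalization. The Kraft inequality alone is no obstacle, since qNML satisfies it after a large enough constant is subtracted from each local term. Our constructions establish existence and are not practical recommendations: the first has a heavy penalty, and our proof for the second gives a very large $N_0$. The exact position of the threshold between $r^{n-3}+1$ and $21r^{n-1}$ remains open.
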